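\documentclass[notitlepage,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\simplex}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\title{Polyhedral Approximation of Symmetric Multilinear\\ Constraints over a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of the graph of a symmetric multilinear polynomial over a cube has a small extended formulation. When the value of the polynomial is also bounded, so that the polynomial acts as a constraint, the hull need not be polyhedral, and it has been understood only in special cases. We show that for every such polynomial in $n$ variables, whatever its degree and coefficients, this hull is approximated within $\eps$ by a linear program of size $2^{O(\log^3(n/\eps))}$. A linear function can be optimized to the same accuracy in quasi-polynomial time, and the point returned is exactly feasible. The proof rests on an exact, one-sided form of moment matching. We then show that three constraints behave very differently. At inverse polynomial accuracy they can require linear programs of size $2^{n^{\Omega(1)}}$, and linear optimization over them is NP-hard.

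\medskip\noindent\textbf{Keywords.} Convex Hull, Permutation Invariance, Extended Formulation, Moment Matching

\noindent\textbf{MSC.} 90C23, 90C26, 05E05, 68Q17
\end{abstract}

\section{Introduction}

A symmetric multilinear polynomial (SMP) in $n$ variables is a function
\[
m(x)=\sum_{k=0}^n c_k\,e_k(x),\qquad e_k(x)=\sum_{|I|=k}\ \prod_{j\in I}x_j .
\]
Let $X=[0,1]^n$; any cube $[\ell,u]^n$ reduces to this one by an affine change of variables. Given real bounds $L\le U$, we study the convex hulls of
\begin{equation}\label{sets}
S=\{x\in X: L\le m(x)\le U\},\qquad G=\{(x,m(x)):x\in S\},
\end{equation}
and of sets cut out of $X$ by several SMP inequalities.

Xu, Adams and Gupte \cite{XAG} began the polyhedral study of SMPs. In their setting the value of $m$ is unrestricted. The hull of the graph is then generated by the vertices of $X$, which fall into $n+1$ orbits, and this gives a formulation of size $O(n^2)$ and a sorting algorithm for linear optimization. In a model, however, a polynomial often occurs in a constraint, and a solver also acquires bounds on its value by branching and propagation. Imposing these bounds after convexification does not give $\conv G$, whose extreme points can fill curved pieces of the level sets $m=L$ and $m=U$. For example, the probability that at least $t$ of $n$ independent components work is an SMP in their reliabilities. Meeting a reliability target at least cost, a problem of the kind studied in \cite{DLR}, is an optimization problem over $S$.

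This paper asks whether symmetry still makes convexification tractable when SMPs are constraints. Since the hulls are curved, we approximate them. Let $\ball=[-1,1]^n$. An \emph{$\eps$-relaxation} of a compact set $S\subset\real^n$ is a polytope $P$ with
\[
\conv S\subseteq P\subseteq \conv S+\eps\ball .
\]
For $G$ we use $\eps\ball\times\{0\}$, so that no error is allowed in the value of $m$. The \emph{size} of a polyhedron is the least number of inequalities in an extended formulation of it. Rounding sorted points to a grid gives every permutation-invariant subset of $X$ an $\eps$-relaxation of size $(n+1)^{O(1/\eps)}$. The issue is whether the exponential dependence on $1/\eps$ can be avoided.

\subsection{Our Contributions}

For one SMP it can. Theorem~\ref{thm:one} gives $\eps$-relaxations of $S$ and $G$ of size $2^{O(\log^3(n/\eps))}$, with no assumption on the degree of $m$ or on the signs and magnitudes of its coefficients. It also gives a quasi-polynomial algorithm that finds an exactly feasible, nearly optimal point for any linear objective.

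The difficulty is that $m$ may be extremely flat or subject to severe cancellation, so a point that almost satisfies the constraint can be far from $S$. We therefore never approximate $m$. Instead, we attach to each point of a fine grid a signature made of polylogarithmically many rounded power sums. Theorem~\ref{thm:match} shows that if $y$ and $z$ have the same signature and we raise \emph{one} coordinate of $z$ by one grid step, then \emph{every} SMP attains a value at least $m(y)$ in the box below the new point.

For three SMPs the exponential dependence cannot be avoided. Theorem~\ref{thm:three} gives three inequalities for which every $n^{-C}$-relaxation has size $2^{\Omega(n^{1/14})}$, where $C$ is an absolute constant. It also shows that linear optimization to this accuracy is NP-hard. The main step is that a single SMP can imitate the edge-counting quadratic form of an arbitrary graph on neighbourhoods of exponentially many points. With two inequalities, optimization is already NP-hard when the accuracy is given in binary.

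\subsubsection{Related Results in Literature}

Hulls with bounds on the function value have been studied mainly for products of variables \cite{BMN,NRT,ABP}. Kim, Tawarmalani and Richard \cite{KTR} reduce the convexification of a permutation-invariant set to that of its sorted part. They carry this out for several families, including certain monomial inequalities and level sets of Schur-concave functions. We use their majorization formulation. A general SMP is neither Schur-concave nor Schur-convex, and the sorted part is where our work lies.

The degree principle of Timofte \cite{Tim} and Riener \cite{Rie} reduces fully symmetric problems of bounded degree to points with few distinct coordinates. Riener and Schabert \cite{RS} extend it to sets described by a few SMPs of any degree. These results do not give the convex hull in the $x$-space, because a linear objective breaks the symmetry. Theorem~\ref{thm:three} shows that this is a real obstruction.

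An SMP on $X$ is the expectation of a function of a sum of independent Bernoulli variables. Daskalakis and Papadimitriou \cite{DP}, building on an expansion of Roos \cite{Roos}, showed that matching logarithmically many power sums makes two such sums close in total variation. The use of power sums, and of dynamic programming over them, comes from their work. Closeness in total variation gives only approximate feasibility; the exact statement in Theorem~\ref{thm:match} is what allows us to control the hull. Our lower bound ends by applying a theorem of Braun, Fiorini, Pokutta and Steurer \cite{BFPS} to a variant of a graph from \cite{FMPTW}.

\subsection{Organisation of the Paper}

Section~2 collects notation and standard tools. Section~3 proves the moment matching theorem. Section~4 treats one polynomial, and Section~5 treats two and three. Section~6 lists what remains open.

\section{Preliminaries}

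The SMPs in $n$ variables are exactly the functions $x\mapsto\Lambda\big(\prod_j(T-x_j)\big)$, where $\Lambda$ is a linear functional on polynomials in $T$. An SMP remains an SMP when some variables are fixed, or when one affine map is applied to all variables. Being affine in each variable, it attains its maximum over any box at a vertex.

As in \cite{XAG}, let $\simplex=\{x\in X:x_1\ge\dots\ge x_n\}$, and let $x^k$ be the vertex of $\simplex$ with $k$ ones. For $z\in X$, let $B_k(z)$ be the box with opposite corners $z$ and $x^k$.

\begin{lemma}\label{lem:corner}
A maximizer of a rational SMP over a rational box $B_k(z)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Within each of the groups $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, rank the indices $1,2,\dots$ in order of nonincreasing $|z_j-x^k_j|$. Describe a vertex by the set $A$ of coordinates copied from $z$, the others being copied from $x^k$. Take a maximizing $A$ with the least sum of ranks.

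Suppose that $j\in A$, that $i\notin A$, and that $i$ precedes $j$ in the same group. Exchanging the values of these coordinates keeps the point in the box and keeps the value of the SMP. Coordinate $i$ can then be moved to an end of its range without loss. The new vertex has a smaller sum of ranks, a contradiction. Hence $A$ is an initial segment in each group, which leaves $(k+1)(n-k+1)$ candidates.
\end{proof}

We use the following known facts.
\begin{enumerate}
\item[(F1)] In an acyclic digraph, the unit flows from a source to a set of terminals are the convex combinations of the paths from the source to those terminals.
\item[(F2)] The convex hull of a union of $t$ polytopes has size at most $t$ plus the sum of their sizes \cite{Bal}.
\item[(F3)] If $K\subseteq\simplex$ is a polytope, then the convex hull of all permutations of points of $K$ has size at most that of $K$ plus $O(n^2)$ \cite[Theorem 2.2]{KTR}.
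\item[(F4)] Suppose that a polyhedron in $\real^{r\times r}$ contains $tt^\top$ for all $t\in\{0,1\}^r$, and that its points $Y$ satisfy $\langle 2\diag(t)-tt^\top,Y\rangle\le2$ for all $t\in\{0,1\}^r$. Then it has size $2^{\Omega(r)}$ \cite{BFPS}.
\end{enumerate}

\section{Exact Moment Matching}

For $y,z\in[0,1]^h$, write $y\preceq z$ if
\[
m(y)\le\max\{m(x):0\le x\le z\}\qquad\text{for every SMP $m$ in $h$ variables.}
\]
This relation is unaffected by permuting the entries of either vector. It holds trivially when $y\le z$. We show that it holds for many other pairs.

\subsection{The Anchor Lemma}

It is convenient to work with reciprocals of the coordinates. In the next lemma, a small increase in the first coordinate, which we call the anchor, pays for replacing all the others.

\begin{lemma}\label{lem:anchor}
Let $a\ge q>0$. Partition $\{1,\dots,h\}$ into possibly empty sets $I_1,\dots,I_J$, and for each $j$ let $0<d_j\le d$ and $b_j=a+d_j$. Suppose that $u_i,v_i\ge b_j$ for all $i\in I_j$, and that
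\[
\Delta:=\sum_{j=1}^J\sum_{l\ge1}\frac{1}{l\,d_j^{\,l}}
\Big|\sum_{i\in I_j}(v_i-b_j)^l-\sum_{i\in I_j}(u_i-b_j)^l\Big|\ \le\ \frac1{2(d+1)} .
\]
Then
\[
\Big(\frac q{a+1},\frac q{v_1},\dots,\frac q{v_h}\Big)\ \preceq\ \Big(\frac qa,\frac q{u_1},\dots,\frac q{u_h}\Big).
\]
\end{lemma}
\begin{proof}
Call the two vectors $y$ and $z$. Given an SMP $m$, let $\phi=\sum_k\phi_ke_k$ be the maximum of $m$ over $[0,z]$ minus $m$. Then $\phi\ge0$ on $[0,z]$, and we must show that $\phi(y)\ge0$.

Define a linear functional by $\Lambda(T^k)=q^k\phi_k$, so that $\phi(x)=\Lambda\big(\prod_i(1+x_iT/q)\big)$. A coordinate $q/w$ contributes the factor $(T+w)/w$, and a zero coordinate contributes $1$. Let $\mathcal C$ be the convex cone generated by the products $\prod_{i\in A}(T+u_i)$ for $A\subseteq\{1,\dots,h\}$. Nonnegativity of $\phi$ at the vertices of $[0,z]$ says that
\begin{equation}\label{pos}
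\Lambda(D)\ge0\quad\text{and}\quad\Lambda\big((T+a)D\big)\ge0\qquad\text{for all }D\in\mathcal C .
\end{equation}
Our goal is to show that $\Lambda\big((T+a+1)\prod_i(T+v_i)\big)\ge0$.

\emph{Step 1: repeated division.} Let $\mathcal C_j$ be the cone generated by the products with $A\subseteq I_j$. The telescoping identity
\[
\prod_{i=1}^t(T+w_i)=(T+b)\sum_{s=1}^t\ \prod_{i<s}(T+w_i)\prod_{i>s}(w_i-b)\ +\ \prod_{i=1}^t(w_i-b)
\]
shows that dividing a member of $\mathcal C_j$ by $T+b_j$ leaves a quotient in $\mathcal C_j$ and a nonnegative remainder. Put $D_{j,0}=\prod_{i\in I_j}(T+u_i)$, and let $D_{j,k+1}$ be the quotient of $D_{j,k}$ by $T+b_j$. For $\kappa\in\mathbb Z_{\ge0}^J$ put
\[
D_\kappa=\prod_jD_{j,\kappa_j}\in\mathcal C,\qquad \lambda_\kappa=\Lambda(D_\kappa),\qquad \omega_\kappa=\prod_jd_j^{-\kappa_j}.
\]
Let $\kappa'$ be obtained from $\kappa$ by adding $1$ to entry $j$. Then $D_\kappa-(T+b_j)D_{\kappa'}\in\mathcal C$, and therefore
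\[
\lambda_\kappa\ \ge\ \Lambda\big((T+a)D_{\kappa'}\big)+d_j\lambda_{\kappa'} .
\]
Both terms on the right are nonnegative by \eqref{pos}. By induction $\lambda_\kappa\le\omega_\kappa\lambda_0$ for all $\kappa$, and so $\Lambda((T+a)D_{\kappa'})\le\lambda_\kappa\le d_j\omega_{\kappa'}\lambda_0$. Consequently
\begin{equation}\label{decay}
0\le\Lambda\big((T+a+1)D_\kappa\big)\le(d+1)\,\omega_\kappa\lambda_0\quad(\kappa\ne0),\qquad
\Lambda\big((T+a+1)D_0\big)\ge\lambda_0 .
\end{equation}

\emph{Step 2: expansion.} Define $r_{j,k}$ by the power series
\begin{align*}
\sum_{k\ge0}r_{j,k}t^k&=\prod_{i\in I_j}\frac{1+(v_i-b_j)t}{1+(u_i-b_j)t}\\
&=\exp\Big(\sum_{l\ge1}\frac{(-1)^{l-1}t^l}{l}\sum_{i\in I_j}\big[(v_i-b_j)^l-(u_i-b_j)^l\big]\Big).
\end{align*}
Substitute $t=1/(T+b_j)$, multiply by $D_{j,0}$, and take polynomial parts at $T=\infty$. The polynomial part of $D_{j,0}/(T+b_j)^k$ is $D_{j,k}$, so we obtain the finite sum $\prod_{i\in I_j}(T+v_i)=\sum_kr_{j,k}D_{j,k}$. With $r_\kappa=\prod_jr_{j,\kappa_j}$, it follows that
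\[
\prod_{i=1}^h(T+v_i)=D_0+\sum_{\kappa\ne0}r_\kappa D_\kappa .
\]
Replacing each coefficient of $t^l$ in the exponent by its absolute value gives
\[
\sum_{\kappa\ne0}|r_\kappa|\,\omega_\kappa\le e^\Delta-1\le2\Delta\le\frac1{d+1}.
\]
Together with \eqref{decay}, this yields $\Lambda\big((T+a+1)\prod_i(T+v_i)\big)\ge\lambda_0-\lambda_0=0$.
\end{proof}

\subsection{Signatures}

Fix an integer $q\ge2$ and the grid
\[
\Gamma=\{0\}\cup\{q/w: w=q,q+1,\dots,q^2\}.
\]
It contains $0$ and $1$, and consecutive points differ by at most $1/q$. Put
\[
J=\lceil\log_{3/2}q^2\rceil,\qquad d_j=(3/2)^{j-1},\qquad p=\lceil\log_2(8nq^2)\rceil,\qquad R=8npq^2 .
\]

Let $z\in\Gamma^h$ with $h\le n$, and call an entry \emph{fractional} if it lies in $(0,1)$. The \emph{anchor} of $z$ is the first occurrence of its largest fractional entry. Write it as $q/(a+1)$, so that $a\ge q$. Every other fractional entry $q/w$ has $1\le w-a<q^2$. Hence there is a unique $j\in\{1,\dots,J\}$ for which
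\[
\xi=\frac{w-a}{d_j}-1\ \in\ [0,1/2).
\]
We say that the entry lies in \emph{band} $j$ at \emph{position} $\xi$. The \emph{signature} of $z$ consists of the numbers of zeros and ones, the value of the anchor, and the integers
\[
\sum_{\text{entries in band }j}\lfloor R\,\xi^l\rfloor,\qquad j=1,\dots,J,\quad l=0,\dots,p,
\]
where $\xi^0=1$. Let $z^+$ be obtained from $z$ by raising the anchor to $q/a$. If $z$ has no fractional entry, then it has no anchor and $z^+=z$.

\begin{theorem}\label{thm:match}
There are $2^{O(\log^3(nq))}$ signatures. If $y,z\in\Gamma^h$ have the same signature, then $y\preceq z^+$.
\end{theorem}
\begin{proof}
The number of signatures is at most $(n+1)^2q^2(nR+1)^{J(p+1)}$, which proves the first claim.

If there is no anchor, then $y$ is a permutation of $z$. Otherwise, the sums with $l=0$ show that corresponding bands have equal sizes. After permuting, we may assume that the zeros, the ones, the anchor and each band occupy the same coordinates in $y$ and $z$. Fixing the zeros and ones leaves an SMP in the fractional coordinates.

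We apply Lemma~\ref{lem:anchor} to these coordinates with $d=q^2$. Here $I_j$ is band $j$, and $v_i$ and $u_i$ are the denominators in $y$ and $z$. An entry $q/w$ in band $j$ has $(w-b_j)/d_j=\xi$. The two sums of $\xi^l$ over band $j$ differ by at most $|I_j|/R$ if $l\le p$, and by at most $|I_j|2^{-l}$ for every $l$. Therefore
\[
\Delta\le\frac{np}R+n2^{-p}\le\frac1{4q^2}\le\frac1{2(d+1)} .\qedhere
\]
\end{proof}

\begin{remark}
By separation, $y\preceq z$ means that the law of a sum of independent Bernoulli variables with means $y$ is exactly a mixture of the laws for subcollections of $z$. If $\sum_i y_i=\sum_i z_i$, comparing expectations forces the laws for $y$ and $z$ to be equal. So raising the anchor cannot be omitted.
\end{remark}

\section{One Polynomial}

\begin{theorem}\label{thm:one}
Let $m$ be any SMP in $n\ge2$ variables, let $L\le U$, and let $0<\eps\le1$. Let $S$ and $G$ be as in \eqref{sets}.
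\begin{enumerate}
\item Both $S$ and $G$ have $\eps$-relaxations of size $2^{O(\log^3(n/\eps))}$.
\item For rational data and $(\beta,\beta')\in\mathbb Q^n\times\mathbb Q$, one can either determine that $G$ is empty or find a rational $(x,y)\in G$ for which $\beta^\top x+\beta'y$ is within $\eps\|\beta\|_1$ of its minimum over $G$. The time is $2^{O(\log^3(n/\eps))}$ times a polynomial in the input length.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\subsection{Reduction to a Grid}

Take $q=\lceil2/\eps\rceil$. Up to permutation, a linear objective has one of $n+1$ sign patterns, and we treat each separately. Fix $k\in\{0,\dots,n\}$ and put
\[
O_k=\real_{\le0}^k\times\real_{\ge0}^{n-k},\qquad Z_k=(1-\Gamma)^k\times\Gamma^{n-k}.
\]
Note that $x\in B_k(z)$ implies $z\in x+O_k$. The \emph{$k$-signature} of $z\in Z_k$ is the pair of signatures of $(1-z_1,\dots,1-z_k)$ and $(z_{k+1},\dots,z_n)$. In this section, $z^+$ denotes the point obtained by moving both anchors one grid step away from $x^k$. Finally, put
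\[
f_k=\begin{cases}m-L&\text{if }m(x^k)\le U,\\ U-m&\text{otherwise.}\end{cases}
\]
In both cases $f_k\ge0$ on $S$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item If $x\in X$ and $f_k(x)\ge0$, then $B_k(x)$ contains a point of $S$. For rational data, a rational such point can be found in polynomial time.
\item For every $x\in S$ there is a $y\in Z_k$ with $f_k(y)\ge0$ and $x\in y+O_k+\frac1q\ball$.
\item If $y,z\in Z_k$ have the same $k$-signature and $f_k(y)\ge0$, then $f_k$ is nonnegative at some point of $B_k(z^+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $x\notin S$, then in either case of the definition of $f_k$, the number $U$ lies between $m(x)$ and $m(x^k)$. Move from $x$ to $x^k$ one coordinate at a time. On one of these segments $m$ takes the value $U$, and the point is found by solving a linear equation.

(2) Round $x$ away from $x^k$ to a point $\hat x\in Z_k$ with $\|x-\hat x\|_\infty\le1/q$. Then $x\in B_k(\hat x)$. Let $y$ be a vertex of this box that maximizes $f_k$. We have $y\in Z_k$, $f_k(y)\ge f_k(x)\ge0$, and $\hat x\in y+O_k$.

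(3) Fix the first $k$ coordinates of $y$ and apply Theorem~\ref{thm:match} to the others. Then fix the resulting last $n-k$ coordinates and apply the theorem to the variables $1-x_1,\dots,1-x_k$.
\end{proof}

\begin{lemma}\label{lem:dag}
In time $2^{O(\log^3(nq))}$ one can construct an acyclic digraph with a source and one terminal for each $k$-signature, such that the paths from the source to a terminal spell out exactly the points of $Z_k$ with that $k$-signature.
\end{lemma}
\begin{proof}
The first arc chooses the value of each of the two anchors, or declares it absent. This determines the bands and positions. The next $n$ arcs are labelled by the successive coordinates. A fractional entry, after reflection in the first group, is allowed only if the anchor of its group is present and is at least as large. A node records the current index, the chosen anchors, whether each has occurred, and the running counts and sums in the two signatures. The terminals are the reachable nodes of the last layer at which every declared anchor has occurred. The count in Theorem~\ref{thm:match} gives the stated bound.
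\end{proof}

\subsection{Proof of the Formulation and the Algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
\emph{The relaxation of $S$.} We may assume that $S\neq\emptyset$. Call $z\in Z_k$ \emph{accepted} if it has the same $k$-signature as some $y\in Z_k$ with $f_k(y)\ge0$. Put
\[
K_k=\conv\{z\in Z_k:z\text{ is accepted}\}+O_k+\tfrac1q\ball .
\]
By Lemma~\ref{lem:dag} and (F1), $K_k$ has size $2^{O(\log^3(nq))}$. Lemma~\ref{lem:grid}(2) gives $S\subseteq K_k$. By parts (3) and (1) of that lemma, $B_k(z^+)$ meets $S$ for each accepted $z$. Hence
\begin{equation}\label{sandwich}
S\subseteq K_k\subseteq\conv S+O_k+\eps\ball .
\end{equation}

Let $K=\simplex\cap K_0\cap\dots\cap K_n$. Take $z\in K$ and $\beta\in\real^n$. Let $\hat\beta$ be the nondecreasing rearrangement of $\beta$, and let $k$ be its number of negative entries. Then $\hat\beta^\top w\ge0$ for $w\in O_k$. The rearrangement inequality, \eqref{sandwich} and the symmetry of $S$ give
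\[
\beta^\top z\ \ge\ \hat\beta^\top z\ \ge\ \min_{x\in S}\hat\beta^\top x-\eps\|\beta\|_1\ =\ \min_{x\in S}\beta^\top x-\eps\|\beta\|_1 .
\]
Thus $K\subseteq\conv S+\eps\ball$, and the latter set is convex and permutation-invariant. Since also $S\cap\simplex\subseteq K$, the convex hull of the permutations of $K$ is an $\eps$-relaxation of $S$. By (F3) it has the stated size.

\emph{Optimization over $S$.} Permute so that $\beta$ is nondecreasing, and let $k$ be its number of negative entries. For each $k$-signature, find a point $z$ of least cost with that signature, using shortest paths in the digraph of Lemma~\ref{lem:dag}. Maximize $f_k$ over $B_k(z^+)$ by Lemma~\ref{lem:corner}. If the maximum is nonnegative, Lemma~\ref{lem:grid}(1) gives a rational point of $S\cap B_k(z^+)$. Its cost is at most $\beta^\top z^+\le\beta^\top z+\|\beta\|_1/q$. Return the best point found.

Suppose that $x^*$ is optimal, and let $y$ be given by Lemma~\ref{lem:grid}(2). The point $z$ chosen for the $k$-signature of $y$ satisfies $\beta^\top z\le\beta^\top y\le\beta^\top x^*+\|\beta\|_1/q$. It passes the test by Lemma~\ref{lem:grid}(3). So a point is returned whenever $S\ne\emptyset$, and its error is at most $2\|\beta\|_1/q\le\eps\|\beta\|_1$.

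\emph{The graph $G$.} If $L<m(x)<U$ and some $x_j$ is fractional, then varying $x_j$ shows that $(x,m(x))$ is not extreme in $\conv G$. Hence $\conv G$ is the convex hull of the sets
\[
\{x\in X:m(x)=L\}\times\{L\},\qquad \{x\in X:m(x)=U\}\times\{U\},
\]
and the polytopes $\{x\in X:\sum_jx_j=k\}\times\{m(x^k)\}$ with $L\le m(x^k)\le U$. The two level sets are instances of $S$ with equal bounds. The remaining polytopes have size $O(n)$, and a best vertex of each is found by sorting. Both claims follow, the first by (F2).
\end{proof}

\begin{remark}
Part 1 bounds the size of a formulation. We do not claim that the accepted terminals can be listed in the same time. The algorithm in part 2 does not need that list.
\end{remark}

\section{Several Polynomials}

\begin{theorem}\label{thm:three}
Consider sets $S=\{x\in X:m_1(x)\ge0,\dots,m_k(x)\ge0\}$, where the $m_i$ are rational SMPs. There is an absolute constant $C$ such that the following hold.
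\begin{enumerate}
\item For $k=3$ and infinitely many $n$, there is such a set for which every $n^{-C}$-relaxation has size $2^{\Omega(n^{1/14})}$.
\item For $k=3$, it is NP-hard to approximate $\min_{x\in S}\beta^\top x$ within $n^{-C}\|\beta\|_1$.
\item For $k=2$, it is NP-hard to approximate this minimum within an error given in binary.
\end{enumerate}
\end{theorem}

The first two inequalities will confine all nearly optimal points to small neighbourhoods of points indexed by sign vectors. The third will select the sign vectors that are stable sets of a graph.

We work in the cube $[0,N+1]^n$ and rescale at the end. The variables $x_{bi}$ form $N\ge2$ groups $b=1,\dots,N$ of $M\ge4$ variables each, so $n=NM$. Given positive integers $\alpha_1,\dots,\alpha_N$, put
\[
V=M\sum_b\alpha_b^2\ \ge n,\qquad \delta=V^{-C_0},\qquad \tau=\delta^{3/4},\qquad \theta=\delta^{1/5},
\]
where $C_0$ is a sufficiently large absolute constant divisible by $4$. The symbol $\tO(\cdot)$ hides a fixed power of $V$ whose exponent does not depend on $C_0$. Introduce local coordinates by
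\[
x_{bi}=b\,(1+\delta z_{bi}).
\]
Write $z_b$ for the $b$th group and $\bar z_b$ for its mean. For $\sigma\in\{\pm1\}^N$ let $z^\sigma_{bi}=\sigma_b\alpha_b$. We call $z^\sigma$ a \emph{state} if $\sum_b\sigma_b\alpha_b=0$.

\subsection{Confinement by Two Inequalities}

Although an SMP does not know the labels of its variables, it can recognize a group by its location. Put
\[
\Phi_b(T)=\prod_{i=1}^M\frac{T-x_{bi}}{T-b}=\prod_{i=1}^M\Big(1-\frac{b\delta z_{bi}}{T-b}\Big),
\]
and let $\hat e_k=e_k/\binom Mk$ in $M$ variables. For $k=1,\dots,4$ define
\[
E_{b,k}(x)=\binom Mk^{-1}(-b\delta)^{-k}\,\Res_{T=b}\Big[(T-b)^{k-1}\prod_{a=1}^N\Phi_a(T)\Big].
\]
This is a linear functional of $\prod_{a,i}(T-x_{ai})$, so it is an SMP in all $n$ variables.

Suppose that $\|z\|_2^2\le2V$, so that $\|z\|_1\le2V$. Let $\Omega_b$ be the circle $|T-b|=2NV\delta$. Then
\begin{equation}\label{circle}
|\Phi_b|\le e\ \text{ on }\Omega_b,\qquad \Phi_b(T)=1+\tO(\delta)\ \text{ for }|T-b|\ge\tfrac12 .
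\end{equation}
The residue of $(T-b)^{k-1}\Phi_b$ at $b$ is $(-b\delta)^ke_k(z_b)$. Integrating over $\Omega_b$ therefore gives
\begin{equation}\label{local}
E_{b,k}(x)=\hat e_k(z_b)+\tO(\delta)\qquad\text{whenever }\|z\|_2^2\le2V .
\end{equation}

With $\gamma=1/(24V)$, define
\begin{align*}
\mu_0(x)&=\delta^{-2}\Big(\sum_{b,i}\frac{x_{bi}}b-n\Big)=\delta^{-1}\sum_{b,i}z_{bi},\\
\mu_1(x)&=\delta^{-2}\Big(\prod_{b,i}\frac{x_{bi}}b-1\Big)+\frac V2,\\
\mu_2(x)&=\sum_b\Big[M E_{b,2}-\gamma\big(E_{b,4}-2\alpha_b^2E_{b,2}+\alpha_b^4\big)\Big]-V .
\end{align*}
The affine function $\mu_0$ is the objective, and $\mu_1,\mu_2$ are SMPs. Let
\[
S_2=\{x\in[0,N+1]^n:\mu_1(x)\ge-\tau,\ \mu_2(x)\ge-\tau\}.
\]

\begin{lemma}\label{lem:confine}
At every state, $\mu_0=0$ and $|\mu_1|,|\mu_2|\le\tau/2$. Every $x\in S_2$ satisfies:
\begin{enumerate}
\item $\|z\|_2^2\le2(N+1)^2(\mu_0+V)$;
\item $\mu_0\ge-2\tau$;
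\item if $\mu_0\le\delta^{1/2}$, then $\|z-z^\sigma\|_2\le\theta$ for some state $z^\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a state we have $\sum z_{bi}=0$ and $\|z\|_2^2=V$, so $\prod(1+\delta z_{bi})=1-\delta^2V/2+\tO(\delta^3)$. Thus $\mu_1=\tO(\delta)$, and $\mu_2=\tO(\delta)$ by \eqref{local}.

Let $x\in S_2$ and $y_{bi}=1+\delta z_{bi}\in[0,N+1]$. The first inequality gives $\prod y_{bi}\ge1-\delta^2(V/2+\tau)>0$, and hence
\begin{equation}\label{cap}
\sum_{b,i}(y_{bi}-1-\ln y_{bi})\le\delta^2\big(\mu_0+V/2+\tau\big)+\tO(\delta^4).
\end{equation}
On $(0,N+1]$ we have $y-1-\ln y\ge(y-1)^2/(2(N+1)^2)$. This proves (1).

For (2) and (3) we may assume that $\mu_0\le\delta^{1/2}$. Then $\|z\|_2=\tO(1)$ by (1), and expanding \eqref{cap} gives
\begin{equation}\label{radius}
\|z\|_2^2\le V+2\mu_0+2\tau+\tO(\delta)\le2V .
\end{equation}
Write $z_b=\bar z_b\mathbf 1+\eta_b$. Then
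\[
\hat e_2(z_b)=\bar z_b^2-\frac{\|\eta_b\|_2^2}{M(M-1)}\le\bar z_b^2,\qquad M\bar z_b^2=\|z_b\|_2^2-\|\eta_b\|_2^2 .
\]
The function $t\mapsto\hat e_4(\bar z_b\mathbf 1+t\eta_b)$ has zero derivative at $0$. On $[0,1]$ its second derivative is at most $12\|z\|_\infty^2\|\eta_b\|_2^2$ in absolute value. So $\hat e_4(z_b)\ge\bar z_b^4-12V\|\eta_b\|_2^2$.

Let $\sigma_b$ be the sign of $\bar z_b$, with either choice at zero. By \eqref{local}, the $b$th bracket in $\mu_2$ is, up to $\tO(\delta)$, at most
\[
\|z_b\|_2^2-\tfrac12\|\eta_b\|_2^2-\gamma(\bar z_b^2-\alpha_b^2)^2\ \le\ \|z_b\|_2^2-\frac\gamma M\|z_b-z_b^\sigma\|_2^2 .
\]
Here we used $\|z_b-z^\sigma_b\|_2^2=\|\eta_b\|_2^2+M(|\bar z_b|-\alpha_b)^2$ and $\alpha_b\ge1$. Summing over $b$, and using $\mu_2\ge-\tau$ and \eqref{radius}, we obtain
\[
\frac\gamma M\|z-z^\sigma\|_2^2\le2\mu_0+4\tau .
\]
This proves (2) and gives $\|z-z^\sigma\|_2=\tO(\delta^{1/4})\le\theta$. Finally, the integer $M\sum_b\sigma_b\alpha_b$ is within $\sqrt n\,\theta$ of $\sum z_{bi}=\delta\mu_0$. It is therefore zero, and $z^\sigma$ is a state.
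\end{proof}

\subsection{Encoding a Graph in the Third Inequality}

Let $H$ be a graph on $\{1,\dots,N\}$, where $N$ is even and larger than a suitable absolute constant. Write $a\sim b$ for adjacency. Take
\[
\alpha_1=\dots=\alpha_N=1,\qquad \nu=2N^6+2,\qquad M=20\nu .
\]
Then $V=n$. The states correspond to the vertex sets $A_\sigma=\{b:\sigma_b=1\}$ of size $N/2$.

\begin{lemma}\label{lem:graph}
One can compute in polynomial time a rational SMP $\mu_3$ such that, whenever $\|z-z^\sigma\|_2\le\theta$,
\[
\big|\mu_3(x)-4\cdot\#\{\text{edges of $H$ inside }A_\sigma\}\big|\le1 .
\]
\end{lemma}
\begin{proof}
For each $b$ we use a rational function with a pole at each of the two possible locations of group $b$. The group nearly cancels the pole at which it sits. As a result, the residue at the left pole is either negligible or is determined by the other groups.

For $a\ne b$ let $w_{ab}=1/(a-b)$, and put
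\[
g_b(w)=\sum_{a\sim b}\frac1a\Big(\frac w{w_{ab}}\Big)^2\Big(1-\frac{(w-w_{ab})^2}4\Big)^{N^6}.
\]
For fixed $b$, the points $w_{ab}$ lie in $[-1,1]$ and are at least $N^{-2}$ apart. Hence
\begin{enumerate}
\item[(i)] $a\,g_b(w_{ab})$ is within $N^4e^{-N^2/4}$ of $1$ if $a\sim b$, and of $0$ otherwise;
\item[(ii)] $g_b(w)=g_b(w_{ab})+\tO(\delta)$ for complex $w=w_{ab}+\tO(\delta)$, since the base of each $N^6$th power then has modulus at most $1+\tO(\delta)$;
\item[(iii)] $|g_b(w)|\le N^3|w|^\nu$ for $|w|\ge2$.
\end{enumerate}
Let $b^\pm=b(1\pm\delta)$, and define
\[
\Psi_b(T)=\frac{\prod_i(T-x_{bi})}{(T-b^-)^{M/2}(T-b^+)^{M/2}},\qquad
F_b(T)=g_b\Big(\frac1{T-b^-}\Big)\,\Psi_b(T)\prod_{a\ne b}\Phi_a(T).
\]
The function $F_b$ is $\prod_{a,i}(T-x_{ai})$ times a rational function that does not depend on $x$. Therefore
\[
W_b(x)=\frac1{M\delta}\Res_{T=b^-}F_b
\]
is an SMP. Its coefficients, like those of $E_{b,k}$, are obtained in polynomial time from Laurent expansions of rational functions of polynomial degree and encoding length.

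Suppose that $\|z-z^\sigma\|_2\le\theta$, and let $b^*=b(1+\sigma_b\delta)$. On the circle $|T-b^*|=b\delta\theta$ we have $|T-x_{bi}|\le2b\delta\theta$, and the other pole of $\Psi_b$ is at distance at least $b\delta$. So $|\Psi_b|\le2^M\theta^{M/2}$ there. By (iii) and \eqref{circle},
\[
|F_b|\le2N^3(\delta\theta)^{-\nu}\,2^M\theta^{M/2}=2N^3\big(2^{20}\delta^{4/5}\big)^\nu\le2N^3\delta^2
\]
on this circle. Thus the residue of $F_b$ at $b^*$ is $\tO(\delta^2)$.

If $\sigma_b=-1$, this says that $W_b=\tO(\delta)$. Suppose that $\sigma_b=1$. Since $w^2$ divides $g_b$, we have $F_b=O(T^{-2})$ at infinity, so its residues sum to zero. Hence
\[
M\delta\,W_b=-\sum_{a\ne b}\Res_{T=a}F_b+\tO(\delta^2).
\]
On $\Omega_a$ we have $\Psi_b=1+\tO(\delta)$, so (ii) and \eqref{circle} give $F_b=g_b(w_{ab})\Phi_a+\tO(\delta)$. The circle has radius $\tO(\delta)$, and $\Res_{T=a}\Phi_a=-a\delta M\bar z_a$. It follows that
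\[
W_b=\sum_{a\ne b}a\,g_b(w_{ab})\,\bar z_a+\tO(\delta).
\]

Put $s_b=(1+\sigma_b)/2$. By (i), in both cases
\[
W_b=s_b\sum_{a\sim b}\sigma_a+\tO(\theta)+O\big(N^5e^{-N^2/4}\big).
\]
Define $\mu_3=\sum_b\big[W_b+\deg(b)(1+E_{b,1})/2\big]$. By \eqref{local}, $\mu_3$ differs by at most $1$ from
\[
\sum_bs_b\sum_{a\sim b}(\sigma_a+1)=2\sum_b\sum_{a\sim b}s_as_b ,
\]
which is four times the number of edges inside $A_\sigma$.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:three}}]
(3) Let $\alpha_1,\dots,\alpha_N$ be an instance of the NP-complete problem \textsc{Partition} \cite{GJ}, and take $M=4$. All data have polynomial encoding length. By Lemma~\ref{lem:confine}, the minimum of $\mu_0$ over $S_2$ is at most $0$ if a partition exists, and exceeds $\delta^{1/2}$ otherwise.

(2) For a graph $H$ as above, let $S_3=\{x\in S_2:\mu_3(x)\le2\}$. Call a state \emph{stable} if $A_\sigma$ is a stable set. Lemmas~\ref{lem:confine} and~\ref{lem:graph} give two facts:
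\begin{itemize}
\item every stable state lies in $S_3$;
\item every $x\in S_3$ with $\mu_0\le\delta^{1/2}$ has $\|z-z^\sigma\|_2\le\theta$ for a stable state $z^\sigma$.
\end{itemize}
Deciding whether $H$ has a stable set of size $N/2$ is NP-complete, by padding the usual problem \cite{GJ} with isolated or universal vertices. For $\beta_{bi}=1/b$, the minimum of $\beta^\top x$ over $S_3$ is at most $n$ if such a set exists, and exceeds $n+\delta^{5/2}$ otherwise.

Take $C=3C_0+1$. Accuracy $n^{-C}$ in the unit cube becomes accuracy at most $\delta^3$ in $[0,N+1]^n$. Since $\delta^3\|\beta\|_1<\delta^{5/2}/2$, it distinguishes the two cases.

(1) Given $r$, construct $H$ as follows. There is a vertex for each assignment of values to one of $r$ bits, and a vertex for each assignment to a pair of bits. Two vertices are adjacent if their assignments conflict. Add $2\binom r2$ isolated vertices, so that $N=2r+6\binom r2$.

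A stable set of size $N/2$ must contain all isolated vertices and one assignment for each bit and each pair. These sets therefore correspond to the vectors $t'\in\{0,1\}^r$. Define an affine map $Y(x)\in\real^{r\times r}$ by $Y_{ij}=(1+z_{b1})/2$, where $b$ is the vertex that assigns $1$ to the bits in $\{i,j\}$. At the stable state for $t'$ we have $Y=t't'^\top$.

For $t\in\{0,1\}^r$ let $\ell_t(x)=\langle2\diag(t)-tt^\top,Y(x)\rangle$. At a stable state, $\ell_t=1-(t^\top t'-1)^2\le1$. We claim that
\begin{equation}\label{valid}
\ell_t(x)\le\tfrac32+\delta^{-3/5}\big(\mu_0(x)+2\tau\big)\qquad\text{for all }x\in S_3 .
\end{equation}
If $\mu_0\le\delta^{1/2}$, then $\ell_t\le1+r^2\theta\le3/2$, and the last term is nonnegative by Lemma~\ref{lem:confine}(2). Otherwise, Lemma~\ref{lem:confine}(1) gives
\[
\ell_t\le r^2\big(1+\|z\|_2^2\big)\le\tO(\delta^{-1/2})\,\mu_0\le\delta^{-3/5}\mu_0 .
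\]

Let $P$ be a $\delta^3$-relaxation of $S_3$. Inequality \eqref{valid} is linear in $x$ with coefficients $\tO(\delta^{-13/5})$, so it holds on $P$ up to an error of $\tO(\delta^{2/5})$. On $P\cap\{\mu_0=0\}$ we therefore have
\[
\ell_t\le\tfrac32+2\delta^{3/20}+\tO(\delta^{2/5})\le2 .
\]
This section of $P$ contains every stable state, so its image under $Y$ satisfies the hypotheses of (F4). Sections and affine images do not increase size. Thus $P$ has size $2^{\Omega(r)}$, and $n=NM=\Theta(r^{14})$.
\end{proof}

The same construction shows that multilinearity is essential in Theorem~\ref{thm:one}.

\begin{corollary}
Parts 1 and 2 of Theorem~\ref{thm:three} also hold for subsets of $X$ defined by one symmetric polynomial inequality of degree at most two in each variable, given as a quadratic in $e_1,\dots,e_n$.
\end{corollary}
\begin{proof}
The inequality $(\mu_1/\tau)^2+(\mu_2/\tau)^2+(\mu_3/2)^2\le1$ defines a subset of $S_3$ that contains all stable states. The proofs apply to every such subset.
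\end{proof}

\section{Summary and Open Questions}

Symmetry continues to make convexification tractable, up to a quasi-polynomial factor, when the value of a single SMP is bounded. The reason is that a few rounded power sums of a point determine exact one-sided information about all SMPs at once. With three SMP inequalities, or one symmetric inequality that is quadratic in each variable, no subexponential dependence of the form $2^{(n/\eps)^{o(1)}}$ is possible.

Three questions remain. First, we do not know whether the bounds in Theorem~\ref{thm:one} can be made polynomial, or whether its formulation can be written down in quasi-polynomial time. Second, Theorem~\ref{thm:three} shows that two inequalities are hard at exponentially small error, but leaves their status at inverse polynomial error undecided. Third, it is open whether one can optimize over a single SMP inequality in time polynomial in the input length and $\log(1/\eps)$.

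\end{document}
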